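# The Price of Learning an Optimal Reverse Auction: Truthful Contextual Selection with Polylogarithmic or Cube-Root Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Patra, Damle, Padala and Gujar model the choice among LLM providers as an optimal reverse auction whose query-dependent values are learned by a linear contextual bandit. They bound the regret at each bid profile by $\tilde O(\sqrt T)$. An optimal auction, however, maximizes the user's utility in expectation over the providers' costs. We ask how much of this utility is lost to learning.

For a fixed number of providers, we show that the minimax loss is
$$\tilde\Theta\Big(\min\big\{\rho dP,\ (\rho d^2T)^{1/3},\ \sqrt{dT}\big\}\Big).$$
Here $d$ is the context dimension, $\rho$ bounds the density of the virtual costs, and the queries arrive in $P$ phases, each in random order. For fixed $\rho$ and $d$, the loss is therefore polylogarithmic for i.i.d. queries from any distribution, and $\tilde\Theta(T^{1/3})$ for arbitrary query sequences. A single polynomial-time mechanism attains the bound without knowing the phases. It is exactly truthful, in expectation over its own coins, for every realization of queries and rewards.

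## 1 Introduction

A user who buys answers from several large language model (LLM) providers faces two unknowns: what each answer costs the provider, and how well each model handles each kind of query. Patra et al. [1] treat both at once. Providers bid once, bids are converted into Myerson virtual costs [2], and a contextual multi-armed bandit (MAB) learns which provider has the largest virtual surplus on each query.

**Our Goal.** Virtual surplus equals the user's utility only after averaging over the cost prior. The $\sqrt T$ rate, in contrast, comes from cost profiles at which two options are almost tied, and these may be rare. We ask: *how much expected utility must a truthful user give up, relative to the optimal auction that knows every provider's quality?*

**Challenges.** Each cost is drawn only once, so it adds no fresh randomness from round to round. With a continuum of contexts, there may be near-ties at every cost profile. To beat $\sqrt T$, the user must explore only where the bids make it worthwhile. The data then depend on the bids, and a provider can steer what is learned. Preventing this is delicate even at the $\sqrt T$ scale: Chen, Feng and Zhao [3] observe that the monotonicity proof in [1] is incomplete, because its exploration uses bid-dependent active sets.

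**Our Approach.** We cover the space of virtual-cost profiles by overlapping cells at several scales, and give each cell a learner that never sees the bids. We combine their estimates into scores that vary slowly with the profile, which makes monotone selection possible. To bound the loss, we use the queries that a provider wins clearly as free training data for those on which it is nearly tied. The remaining exploration is controlled by an increment of a log-determinant. These increments telescope when integrated over the provider's own virtual cost.

**Our Contributions.** Write
$$\mathcal B=\min\big\{\rho dP,\ (\rho d^2T)^{1/3},\ \sqrt{dT}\big\}.$$
**First,** we give an allocation rule for $M$ providers, CellElim, that is monotone in every round for every realization of all randomness (Theorem 3). **Second,** we bound its regret by $\tilde O(M^8\sqrt{dT})$ at every profile and by $\tilde O(M^{11}\mathcal B)$ on average over the prior (Theorem 4). With the resampling of [4], this yields a truthful auction with loss $\tilde O(M^{11}\mathcal B)$. **Last,** we prove that every Bayesian incentive compatible, individually rational mechanism loses $\Omega(\mathcal B)$ (Theorem 5). The bounds match in $T,d,\rho$ and $P$ up to logarithms. They do not match in $M$.

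## 2 Related Work

**Contextual Bandits.** Stagewise elimination with separate samples for each stage is due to Auer [5] and Chu et al. [6]. We use it together with the standard log-determinant potential [7]. Logarithmic regret is known under margin and diversity conditions on the contexts [8, 9]. Smoothed analyses perturb the contexts afresh in every round [10]. We assume none of these conditions.

**Regret Averaged over a Prior.** Lai [11] proved that Bayes regret without contexts is of order $\log^2T$. Atsidakou et al. [12] gave finite-time versions, and a linear-bandit bound in terms of the minimum gap of a fixed finite action set. The idea that a prior makes small gaps unlikely comes from these works. In our setting, the unknown parameters are worst-case, the minimum gap may always be zero, and the random quantities are reported strategically.

**MABs and Mechanism Design.** Deterministic truthful pay-per-click mechanisms have regret $\Omega(T^{2/3})$ [13, 14]. Babaioff, Kleinberg and Slivkins [4] avoid this barrier by resampling bids, which reduces truthfulness to monotonicity. Abhishek et al. [15] and Patra et al. [1] state $\tilde O(M^2\sqrt{dT})$ bounds for contextual mechanisms. We borrow their device of designating one provider per round, but use none of their theorems.

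For finitely many contexts, Chen et al. [3] obtain exact truthfulness with $\tilde O(T^{2/3})$ welfare regret. Under a margin condition, they also obtain approximate truthfulness with $\tilde O(\sqrt T)$ regret. Hu and Simchi-Levi [16] give an ex-post monotone rule with $\tilde O(\sqrt T)$ regret for adversarial rewards without contexts. To our knowledge, no earlier truthful contextual mechanism guarantees a loss below the $\sqrt T$ rate against the optimal auction.

## 3 Preliminaries

Table 1 lists the main notation. Throughout, $\tilde O$ hides absolute constants and powers of $\log(MT)$.

| Symbol | Description |
|---|---|
| $T,\ M,\ d$ | Rounds ($T\ge2$), providers, context dimension |
| $c_i,\ b_i,\ \psi_i$ | Cost, bid and true virtual cost of provider $i$ |
| $x_t,\ r_{i,t},\ v_{i,t}$ | Context, reward and mean reward |
| $I_t$ | Option selected in round $t$ |
| $z$ | A profile of virtual costs |
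| $\Delta_{k,t}(z)$ | Virtual-surplus gap of option $k$ at $z$ |
| $\rho,\ P$ | Density bound, number of phases |

*Table 1: Notation.*

### 3.1 Model

**Setup.** In round $t$ the user sees $x_t\in\mathbb R^d$ and selects an *option* $I_t\in\{0,1,\dots,M\}$. Option $0$ leaves the query unserved, and has reward and virtual cost zero.

**Provider Costs and Bids.** Provider $i$ has a private per-query cost $c_i$ and bids once, before round 1. Costs are independent, with known distributions $F_i$ and positive densities $f_i$ on $[\underline c_i,\overline c_i]$. Bids lie in the same intervals. The virtual cost $\Psi_i(c)=c+F_i(c)/f_i(c)$ is increasing. We choose units so that rewards and virtual costs lie in $[0,1]$, and write $\psi_i=\Psi_i(c_i)$.

**Definition 1 (Smooth Priors).** The priors are *$\rho$-smooth* if each $\psi_i$ has a density bounded by $\rho$.

Necessarily $\rho\ge1$. The condition holds whenever $f_i\le\rho$ and $F_i/f_i$ is nondecreasing, since $\Psi_i$ then does not shrink distances.

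**Contexts and Rewards.** We assume $\|x_t\|_2\le\sqrt d$. Given the contexts, the rewards $r_{i,t}$ are independent with means $v_{i,t}=\theta_i^\top x_t$, where $\theta_i$ is unknown and $\|\theta_i\|_2\le1$. Only $r_{I_t,t}$ is observed. The contexts and the reward table are independent of the costs and of the mechanism's coins.

**Definition 2 (Phased Streams).** A *$P$-phase stream* consists of at most $P$ consecutive phases. Each phase presents an arbitrary fixed list of contexts in an independent, uniformly random order.

An i.i.d. stream has one phase after conditioning on its multiset of contexts. Any fixed sequence is a $T$-phase stream.

### 3.2 Optimal Reverse Auction

A provider's utility is its total payment minus its total cost. A mechanism is *Bayesian incentive compatible* (BIC) if truthful bidding maximizes each provider's expected utility when the others are truthful. It is *individually rational* (IR) if this utility is nonnegative for every cost.

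Our mechanism satisfies two stronger properties, following [1, 4].

- **EPIC:** for all other bids, contexts and reward tables, truthful bidding maximizes expected utility over the mechanism's coins.
- **EPIR:** a truthful provider's realized utility is never negative.

**Theorem 1 (Myerson's Payment Identity [2], procurement form).** *In a BIC mechanism, let $N_i$ be the number of queries bought from $i$, and let $\bar u_i$ be the expected utility of type $\overline c_i$. The expected total payment to $i$ is $\mathbb E[\psi_iN_i]+\bar u_i$.*

A user who knows $\theta$ therefore obtains at most
$$\mathrm{OPT}=\mathbb E\sum_t\max_{0\le k\le M}(v_{k,t}-\psi_k).$$
She attains it by selecting a maximizer for each query and paying the critical bid.

### 3.3 Unknown Rewards and the User's Loss

For $z\in\mathbb R^M$, put $z_0=0$ and
$$\Delta_{k,t}(z)=\max_l(v_{l,t}-z_l)-(v_{k,t}-z_k).$$
Option $k$ is *optimal at $z$* if this gap is zero. The *loss* is $\mathrm{OPT}$ minus the user's expected rewards net of payments. By Theorem 1, every BIC mechanism satisfies
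$$\mathrm{Loss}_T=\mathbb E\sum_t\Delta_{I_t,t}(\psi)+\sum_i\bar u_i.\tag{1}$$
For an allocation rule run on input $z$, we write $\mathrm{Reg}_T(z)=\sum_t\Delta_{I_t,t}(z)$.

## 4 Our Approach

We define monotonicity, describe the allocation rule, and then add payments.

### 4.1 Ex-Post Monotonicity

**Definition 3.** An allocation rule is *roundwise monotone* if the following holds for all contexts, reward tables and coins. If provider $k$ wins round $t$ on input $z$, it also wins round $t$ when $z_k$ alone is lowered.

### 4.2 A Monotone MAB Algorithm

**Parameters.** Let $n=M+1$ and set
$$\Gamma=100n,\quad S=\lceil\log_\Gamma T\rceil,\quad \eta=\frac1{400n},\quad\kappa=\frac\eta S,\quad K=\frac{4n\Gamma}{\kappa}=O(n^3S),$$
$$\delta_s=\Gamma^{-s},\quad h_s=K\delta_s,\quad D_s=\frac{h_s}{8n},\quad\alpha=1+\sqrt{\tfrac12\ln(1000n^4ST^2)}.$$
Stage $s$ aims at accuracy $\delta_s$ and uses cells of side about $h_s$. These choices give
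$$2\kappa D_s=\delta_{s-1}\le\kappa h_s,\qquad D_s\ge12h_{s+1},\qquad\delta_S\le1/T.\tag{2}$$

**Cells.** For $s\in[S]$, the *stage-$s$ cells* are the cubes
$$\prod_{k=1}^M\Big[h_s\big(\nu_k+\tfrac on\big)+D_s,\ \ h_s\big(\nu_k+1+\tfrac on\big)-D_s\Big],\qquad\nu\in\mathbb Z^M,\ o\in\{0,\dots,M\}.$$
Diagonally shifted grids of this kind are standard in computational geometry [17]. Distances between profiles are in the sup norm. For a stage-$s$ cell $Q$:

- $z_Q$ is its center.
- $\mathrm{dist}_k(z,Q)$ is the distance from $z_k$ to its $k$-th interval.
- $\mathrm{depth}(z,Q)$ is the distance from $z$ to its complement.
- $z$ is *deep* in $Q$ if $\mathrm{depth}(z,Q)>D_s$.
- $Q$ is *near* $z$ if $\mathrm{dist}_k(z,Q)\le10h_s$ for all $k$, and $\mathrm{dist}_k(z,Q)<D_s$ for all but at most two $k$.

**Cell Learners.** Each round has an independent uniform *label* $(J_t,s_t)\in[M]\times[S]$. Algorithm 1 defines a learner for every cell from the contexts, the labels and the full reward table. It makes no reference to bids. Proposition 1 will show that the part we need can be computed from observed rewards.

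We suppress the round index. The algorithm builds value estimates $y^s_k:\mathbb R^M\to\mathbb R$, with $y^s_0\equiv0$, and estimated gaps
$$g^s_k(z)=\max_l\big(y^s_l(z)-z_l\big)-\big(y^s_k(z)-z_k\big).$$

**Algorithm 1 (Cell learners in round $t$).** Set $y^0\equiv0$. For $s=1,\dots,S$, perform Steps 1–5 for each stage-$s$ cell $Q$, and then Step 6.

1. For each provider $j$, let $H_j(Q)$ be the set of earlier rounds with label $(j,s)$ that were requested by a cell containing $Q$, possibly $Q$ itself.
2. With $V=I+\sum_{u\in H_j(Q)}x_ux_u^\top$, set
$$w_j(Q)=\alpha\|x_t\|_{V^{-1}},\qquad\underline v_j(Q)=x_t^\top V^{-1}\sum_{u\in H_j(Q)}r_{j,u}x_u-w_j(Q).$$
Call $j$ *wide* in $Q$ if $w_j(Q)>\delta_s/2$.
3. Let the *active set* be $\hat A(Q)=\{k\in\{0,\dots,M\}:g_k^{s-1}(z_Q)\le3h_s\}$. It is nonempty.
4. Call $Q$ *decided* if $|\hat A(Q)|=1$. Call it *unsure* if $|\hat A(Q)|\ge2$ and some active provider is wide. In both cases $Q$ is *open*. Otherwise it is *closed*.
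5. Say that $Q$ *requests* round $t$ if it is open and $J_t\in\hat A(Q)$.
6. For each provider $j$, maximizing over stage-$s$ cells, define
$$y_j^s(z)=\max\Big\{y_j^{s-1}(z),\ \max_Q\min\big\{\underline v_j(Q),\ y_j^{s-1}(z)+\kappa(\mathrm{depth}(z,Q)-D_s)_+\big\}\Big\}.\tag{3}$$

Only cells in which $z$ is deep affect (3).

**Selection.** Write $g=g^S$ and $J=J_t$. The *leader* at $z$ is the smallest $k$ with $g_k(z)=0$. For a cell $Q$ and an option $i$, define
$$\Phi_{Q,i}(z)=g_J(z)+\tfrac12\max_k\mathrm{dist}_k(z,Q)+48n\Big(2g_i(z)+\max_{k\notin\{i,J\}}\mathrm{dist}_k(z,Q)\Big),$$
where $k$ ranges over providers and an empty maximum is zero. The first two terms extend a cell's request monotonically beyond the cell. The last term keeps the number of relevant cells polynomial in $M$.

**Algorithm 2 (CellElim on input $z$, round $t$).**

1. A pair $(Q,i)$, with $Q$ of stage $s$, *triggers* if $Q$ is unsure, $J\in\hat A(Q)$, and $\Phi_{Q,i}(z)\le5h_s$.
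2. If some pair triggers, select $J$. Otherwise select the leader.

All terms of $\Phi$ are nonnegative and $5h_s/(48n)<D_s$. Hence
$$(Q,i)\text{ triggers}\ \Longrightarrow\ Q\text{ is near }z\ \text{ and }\ g_J(z)\le5h_s.\tag{4}$$

### 4.3 Resampling Procedure

We use the procedure of [4], reflected at $\overline c_i$. It differs from ROSA in [1] by the exponent $1/(1-\mu)$, on which the proof below relies.

**Algorithm 3 (Resampling with parameter $\mu\in(0,1)$).**

1. Mark each provider independently with probability $\mu$. Set $\xi_i=1$ if $i$ is unmarked. Otherwise set $\xi_i=\gamma_i^{1/(1-\mu)}$, with $\gamma_i$ uniform on $[0,1]$.
2. Run the allocation rule on $z_i=\Psi_i\big(\overline c_i-\xi_i(\overline c_i-b_i)\big)$.
3. For each query that $i$ serves, pay $b_i$, plus $(\overline c_i-b_i)/\mu$ if $i$ is marked.

**Theorem 2 (after [4]).** *With a roundwise monotone rule, Algorithm 3 is EPIC and EPIR, and $\bar u_i=0$ for all $i$.*

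*Proof.* Fix a round, the other bids, and all randomness except the resampling of $i$. Let $\chi(\omega)$ indicate that $i$ wins when $z_i=\Psi_i(\overline c_i-\omega)$. This function is nondecreasing. For $\omega=\overline c_i-b_i$, the winning probability is
$$\pi(\omega)=(1-\mu)\chi(\omega)+\mu\,\mathbb E\chi\big(\omega\gamma_i^{1/(1-\mu)}\big),$$
which is also nondecreasing. The expected payment is $b_i\pi(\omega)+U(\omega)$, where
$$U(\omega)=\omega\,\mathbb E\chi\big(\omega\gamma_i^{1/(1-\mu)}\big)=(1-\mu)\,\omega^\mu\int_0^\omega\chi(u)u^{-\mu}\,du.$$
Differentiation gives $U'=\pi$ almost everywhere, so $U(\omega)=\int_0^\omega\pi$ is convex. With $\omega_0=\overline c_i-c_i$, the expected utility is $U(\omega)+(\omega_0-\omega)\pi(\omega)\le U(\omega_0)$. Finally, every price is at least the bid, and $U(0)=0$. ∎

Our mechanism, **CellAuction**, is Algorithm 3 applied to CellElim with $\mu=1/(MT)$.

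## 5 CellAuction: Theoretical Analysis

### 5.1 Monotonicity of CellElim

The results of this subsection hold for all contexts, labels and reward tables.

**Lemma 1 (Geometry).**

*(a) Every point has depth at least $3D_s$ in some stage-$s$ cell.*

*(b) If $z'$ is deep in a stage-$s$ cell, that cell contains all points within $12h_{s+1}$ of $z'$. In particular, it contains every finer cell containing $z'$.*

*(c) At most $500n^3$ cells of each stage are near a given point. Any cell containing a near cell is near.*

*Proof.* (a) The numbers $h_s(\nu+o/n)$ are spaced $8D_s$ apart. Each coordinate is at distance less than $4D_s$ from at most one of them, and so rules out at most one offset $o$. One of the $M+1$ offsets remains, and it gives depth at least $3D_s$.

(b) This follows from (2).

(c) Choose the offset and the exceptional coordinates in at most $nM^2$ ways. Each exceptional coordinate admits at most 22 intervals. Each other coordinate admits at most one, because intervals with the same offset are at least $2D_s$ apart. Passing to a containing cell can only decrease the distances and increase the thresholds. ∎

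**Lemma 2 (Stability).** *Let $Q$ have stage $s$, let $z\in Q$, and let $s-1\le s'\le S$.*

*(a) Each $y_k^{s'}$ is $\eta$-Lipschitz, and $0\le y_k^{s'}-y_k^{s-1}\le\kappa h_s$ everywhere.*

*(b) $|g_k^{s'}(z)-g_k^{s-1}(z_Q)|\le2h_s$ for every $k$.*

*(c) If $\hat A(Q)=\{i\}$, then $g_k^{s'}(z)>h_s$ for all $k\ne i$, and every cell inside $Q$ is decided.*

*Proof.* (a) Stage $s$ of (3) raises the Lipschitz constant by at most $\kappa$ and the value by at most $\kappa h_s/2$. Sum over stages.

(b) Changing the stage changes a gap by at most $\kappa h_s$. Moving from $z$ to $z_Q$ changes it by at most $(1+\eta)h_s$.

(c) The first assertion follows from (b). Apply it at the center of a finer cell inside $Q$, and use $h_s>3h_{s+1}$. ∎

**Proposition 1.** *CellElim can be run using only observed rewards, in time polynomial in $M,d,T$.*

*Proof.* Suppose that a stage-$s$ cell $Q$ containing the input $z$ requests round $t$. If $Q$ is decided, then $J$ is the leader by Lemma 2(c). If $Q$ is unsure, let $i$ be the leader. Lemma 2(b) gives $\Phi_{Q,i}(z)=g_J(z)\le5h_s$, so $(Q,i)$ triggers. In both cases $I_t=J$. Thus every reward used by a cell containing $z$ is observed.

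We maintain the sets $H_j(Q)$ and the status of every near cell, by induction on rounds and stages. The sets depend on earlier requests of cells containing $Q$, which are near. Widths then require only contexts.

The active set requires $y^{s-1}(z_Q)$, which uses only coarser cells in which $z_Q$ is deep. Since $\|z-z_Q\|\le10.5h_s$, these cells contain $z$ by Lemma 1(b), so their estimates are available. The cells determining $y^S(z)$ also contain $z$.

By (4), only near cells can trigger. There are at most $500n^3S$ of them, and the proof of Lemma 1(c) enumerates them. ∎

**Theorem 3.** *CellElim is roundwise monotone.*

*Proof.* Fix a round. The functions $y^s$ and all cell statuses are the same for every input. Let provider $k$ win at $z$, and obtain $z^-$ by lowering $z_k$ by $c>0$. By Lemma 2(a), the score $y_k^S(z)-z_k$ rises by at least $(1-\eta)c$, and every other score changes by at most $\eta c$. In particular, if $k$ leads at $z$, it leads at $z^-$.

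**Case 1: $k=J$.** We may assume that $J$ does not lead at $z^-$. Then it does not lead at $z$, so some $(Q,i)$ triggers at $z$.

The maximum score rises by at most $\eta c$. Hence $g_J$ falls by at least $(1-2\eta)c$, and $g_i$ rises by at most $2\eta c$. Among the distances only $\mathrm{dist}_J$ changes, by at most $c$. Therefore
$$\Phi_{Q,i}(z^-)-\Phi_{Q,i}(z)\le\big(-1+2\eta+\tfrac12+192n\eta\big)c<0.$$
The pair still triggers, so $J$ wins.

**Case 2: $k\ne J$.** Then $k$ leads at both profiles, and no pair triggers at $z$. Every gap other than $g_k=0$ rises by at least $(1-2\eta)c$. Hence the sum of the first two terms of any $\Phi_{Q,i}$ does not decrease.

If $i=k$, the last term is unchanged. If $i\ne k$, then $2g_i$ rises by at least $c$, while the maximum beside it falls by at most $c$. So no pair triggers at $z^-$, and $k$ wins. ∎

### 5.2 Regret Analysis of CellElim

Fix an input $z\in[0,1]^M$. In this subsection, "near" means near $z$. Let $\mathcal E$ be the event that
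$$v_{j,t}-2w_j(Q)\le\underline v_j(Q)\le v_{j,t}$$
for every round, provider and near cell.

**Lemma 3.** $\Pr(\mathcal E)\ge1-1/T$.

*Proof.* Let $Q$ have stage $s$. Condition on the contexts, the labels, and the rewards of all rounds with $s_u<s$. By induction through Algorithm 1, this determines all sample sets and statuses at stages up to $s$. The rewards indexed by $H_j(Q)$ have $s_u=s$, so they remain independent with their original means.

The error of the regression estimate is
$$\sum_{u\in H_j(Q)}(x_t^\top V^{-1}x_u)(r_{j,u}-v_{j,u})-x_t^\top V^{-1}\theta_j.$$
The last term is at most $\|x_t\|_{V^{-1}}$ in absolute value. The squared coefficients in the sum total at most $\|x_t\|^2_{V^{-1}}$. By Hoeffding's inequality, the absolute error exceeds $w_j(Q)$ with probability at most $2e^{-2(\alpha-1)^2}$. Take a union bound over at most $500n^4ST$ triples $(Q,j,t)$. ∎

**Lemma 4 (Accuracy).** *Assume $\mathcal E$, and fix a round, a point $z'$ and $0\le s\le S$. Suppose every cell of stage at most $s$ in which $z'$ is deep is near and closed. Then*

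*(a) $\Delta_k(z')\le g_k^s(z')+\delta_s$ for every option $k$;*

*(b) $g_k^s(z')\le\delta_s$ if $k$ is optimal at $z'$.*

*Proof.* Both parts follow if $y_k^s(z')\le v_k$ for all $k$, and $y_k^s(z')\ge v_k-\delta_s$ for optimal $k$. We prove these inequalities by induction on $s$. They are immediate for $s=0$ and for $k=0$. The upper bound passes through (3) on $\mathcal E$.

Let $k$ be an optimal provider. Choose a stage-$s$ cell $Q$ in which $z'$ has depth at least $3D_s$. By the induction hypothesis and Lemma 2(b),
$$g_k^{s-1}(z_Q)\le\delta_{s-1}+2h_s\le3h_s.$$
So $k$ is active. As $Q$ is closed, $k$ is not wide, and $\underline v_k(Q)\ge v_k-\delta_s$. By (2), we also have $y_k^{s-1}(z')+2\kappa D_s\ge v_k$. Now (3) gives the lower bound. ∎

Call a near cell *clean* in a round if every cell strictly containing it is closed. Call it *critical* if it is clean and unsure.

Let $Q$ be clean and of stage $s$. By Lemma 1(b,c), Lemma 4 applies with stage $s-1$ at every point of $Q$. Together with Lemma 2(b), this shows that on $\mathcal E$:

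- **(C1)** Every option that is optimal at some point of $Q$ lies in $\hat A(Q)$.
- **(C2)** Every $k\in\hat A(Q)$ has $\Delta_k(z_Q)\le4h_s$.

**Lemma 5 (Charging).** *On $\mathcal E$, in every round,*
$$\Delta_{I_t,t}(z)\le\delta_S+6\sum_{Q\text{ critical}}h_{\mathrm{stage}(Q)}.$$

*Proof.* Let $s$ be the smallest stage with an unsure near cell, or $S+1$ if there is none. If $s\le S$, such a cell is critical. Indeed, a cell strictly containing it is not unsure by minimality, and is not decided by Lemma 2(c). By (4), $g_{I_t}(z)\le5h_s$, and this gap is zero if $s=S+1$.

Suppose some cell of stage below $s$ contains $z$ and is open. A coarsest such cell, of stage $s'$ say, is clean and decided. Its single active option is optimal at $z$ by (C1). Every other option has $g_k(z)>h_{s'}>5h_s$ by Lemma 2(c). So the optimal option is selected.

Otherwise Lemma 4 applies at $z$ with stage $s-1$. If $s=S+1$, the gap is at most $\delta_S$. If $s\le S$, Lemma 2(a) bounds it by $5h_s+\kappa h_s+\delta_{s-1}\le6h_s$. ∎

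It remains to count critical rounds. Fix a stage $s$ and a provider $j$, and set
$$a=25h_s,\qquad\beta_t=v_{j,t}-\max_{k\ne j}(v_{k,t}-z_k).$$
Thus $\beta_t$ is the virtual cost at which $j$ ties with the best other option. It does not depend on $z_j$.

For a near stage-$s$ cell $Q$, let $C(Q)$ be the set of rounds in which $Q$ is critical and $j$ is active and wide in $Q$. Let $C'(Q)$ consist of those with label $(j,s)$. The next lemma says that these rounds are near-ties, and that the learner also receives the clear wins.

**Lemma 6.** *On $\mathcal E$:*

*(a) Every $t\in C(Q)$ satisfies $|\beta_t-z_j|\le a$.*

*(b) A round with label $(j,s)$ enters $H_j(Q)$ if it lies in $C(Q)$ or satisfies $\beta_t>z_j+a$.*

*Proof.* The margin $m(z')=v_j-z'_j-\max_{k\ne j}(v_k-z'_k)$ is 2-Lipschitz, and $m(z)=\beta_t-z_j$. Since $Q$ is near, $|m(z)-m(z_Q)|\le21h_s$.

(a) Both $j$ and another option are active. Hence (C2) gives $|m(z_Q)|\le4h_s$.

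(b) If $t\in C(Q)$ and $J_t=j$, then $Q$ itself requests the round. Suppose instead that $\beta_t>z_j+a$, so that $m(z_Q)>4h_s$. If $Q$ is clean, (C2) forces $\hat A(Q)=\{j\}$, and $Q$ requests the round. If not, a coarsest open cell containing $Q$ is clean. Provider $j$ is optimal at $z_Q$, so it is active in that cell by (C1). That cell requests the round. ∎

Define
$$X_{j,s}=\mathbf 1_{\mathcal E}\max_Q|C'(Q)|,\qquad\varepsilon=\frac{\delta_s}{2\alpha},\qquad\lambda=2d\ln(1+T),\qquad R=\lceil\log_2T\rceil,$$
where the maximum is over near stage-$s$ cells.

**Lemma 7 (Counting).**

*(a) For every $z$, $X_{j,s}\le\min\{T,\lambda/\varepsilon^2\}$.*

*(b) If $z=\psi$ is drawn from $\rho$-smooth priors, then $\mathbb EX_{j,s}\le2\rho aT$.*

*(c) If in addition the stream has $P$ phases, then $\mathbb EX_{j,s}\le P\,(1+2R\rho a\lambda/\varepsilon^2)$.*

*Proof.* For a set $Y$ of queries, let $L(Y)=\ln\det(I+\sum_{u\in Y}x_ux_u^\top)$. This function is nondecreasing in $Y$, and bounding the determinant by the trace gives $0\le L\le\lambda/2$.

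Let $W$ be a set of rounds, and let $F$ be a set of rounds that precede all of $W$ and enter $H_j(Q)$. On $\mathcal E$,
$$\tfrac12\varepsilon^2\,|C'(Q)\cap W|\le L\big(F\cup(C'(Q)\cap W)\big)-L(F).\tag{5}$$
To see this, add the rounds of $C'(Q)\cap W$ to $F$ in time order. By Lemma 6(b), the matrix built before adding $t$ is dominated by the learner's matrix $V$ in round $t$. Since $j$ is wide, $\|x_t\|_{V^{-1}}>\varepsilon$. So $L$ increases by at least $\ln(1+\varepsilon^2)\ge\varepsilon^2/2$.

**Part (a).** Take $F=\emptyset$ and $W=[T]$ in (5).

**Part (b).** Given the contexts and $z_{-j}$, each event $|\beta_t-z_j|\le a$ has probability at most $2\rho a$. Apply Lemma 6(a).

**Part (c).** Condition on $z_{-j}$ and consider one phase. Each query in its list now has a fixed value of $\beta$. Generate the order by giving the queries independent uniform arrival times in $(0,1)$, and attach an independent label to each query. This produces the correct joint law of contexts and labels.

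In expectation, at most one query arrives by time $2^{-R}$. To handle the rest, fix $q\in[R]$. Among the queries with label $(j,s)$, let $Y$ contain those arriving in $(0,2^{-q}]$, and let $W$ contain those arriving in $(2^{-q},2^{1-q}]$. For an interval $\mathcal I$, write $Y_{\mathcal I}$ and $W_{\mathcal I}$ for the members with $\beta\in\mathcal I$.

By Lemma 6(b), we may take $F=Y_{(z_j+a,\infty)}$ in (5). With Lemma 6(a), this gives, on $\mathcal E$,
$$\tfrac12\varepsilon^2\,|C'(Q)\cap W|\le L\big(Y_{(z_j+a,\infty)}\cup W_{[z_j-a,\,z_j+a]}\big)-L\big(Y_{(z_j+a,\infty)}\big).\tag{6}$$
The right side is nonnegative, and depends neither on $Q$ nor on the rewards.

Now fix $z_j$. Each query is equally likely to lie in $Y$ and in $W$, different queries are independent, and the two intervals in (6) are disjoint. Hence the union in (6) has the same law as $Y_{[z_j-a,\infty)}$.

Let $G(\zeta)=\mathbb EL(Y_{(\zeta,\infty)})$. This function is nonincreasing, takes values in $[0,\lambda/2]$, and does not depend on $z_j$. For all but finitely many $z_j$, the right side of (6) has expectation $G(z_j-a)-G(z_j+a)$. Its average over $z_j$ is therefore at most
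$$\rho\int_{\mathbb R}\big(G(\zeta-a)-G(\zeta+a)\big)\,d\zeta=2\rho a\,\big(G(-\infty)-G(\infty)\big)\le\rho a\lambda.$$
Multiply by $2/\varepsilon^2$, and sum over $q$ and over the phases. ∎

**Theorem 4.** *For every context sequence and every $z\in[0,1]^M$, CellElim has $\mathbb E\,\mathrm{Reg}_T(z)=\tilde O(M^8\sqrt{dT})$. For $\rho$-smooth priors and every $P$-phase stream,*
$$\mathbb E\,\mathrm{Reg}_T(\psi)=\tilde O(M^{11}\mathcal B).$$

*Proof.* Fix $z$, a provider $j$ and a near stage-$s$ cell $Q$. Whether $t\in C(Q)$ is determined by the contexts, the reward table and the labels before round $t$. The label of round $t$ is independent of these. With Lemma 3, this gives
$$\mathbb E|C(Q)|=MS\,\mathbb E|C'(Q)|\le MS\,(\mathbb EX_{j,s}+1).$$
Every critical cell has an active wide provider, and every gap is at most 2. Lemmas 1(c), 3 and 5 therefore imply
$$\mathbb E\,\mathrm{Reg}_T(z)\le3+3000\,n^4S\sum_{s=1}^S\sum_{j=1}^Mh_s\,(\mathbb EX_{j,s}+1).\tag{7}$$

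Recall that $h_s=K\delta_s\le K$. Lemma 7(a) gives
$$h_sX_{j,s}\le\min\{K\delta_sT,\ 4\alpha^2K\lambda/\delta_s\}\le2\alpha K\sqrt{\lambda T}.$$
For $z=\psi$, parts (a) and (b) give
$$h_s\mathbb EX_{j,s}\le\min\{4\alpha^2K\lambda/\delta_s,\ 50\rho K^2\delta_s^2T\}\le(4\alpha^2K\lambda)^{2/3}(50\rho K^2T)^{1/3},$$
and part (c) gives
$$h_s\mathbb EX_{j,s}\le PK+200\,\alpha^2K^2R\,\rho\lambda P.$$
Substitute each bound into (7), using $K=\tilde O(M^3)$ and $\lambda=\tilde O(d)$. ∎

### 5.3 A Matching Lower Bound

In the hard stream, one provider's value rises from phase to phase. Its near-ties arrive before any of its clear wins, so it supplies no free training data in time.

**Theorem 5.** *Let $T\ge d\ge2$ and $M,P,\rho\ge1$. There are $\rho$-smooth uniform priors and a $P$-phase stream with the following property. Every mechanism that is BIC and IR for all $\theta$ has $\mathrm{Loss}_T\ge\mathcal B/2048$ for some $\theta$.*

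*Proof.* By (1), it suffices to bound $\mathbb E\sum_t\Delta_{I_t,t}(\psi)$ for an arbitrary allocation rule that is told the costs.

**Construction.** Set
$$\rho'=\min\{\rho,\sqrt{T/d}\},\qquad P'=\min\Big\{P,\Big\lfloor\Big(\frac T{\rho'^2d}\Big)^{1/3}\Big\rfloor\Big\}\ge1,\qquad\delta=\frac1{4\rho'P'}.$$
Let costs be uniform on $[\frac12-\frac1{2\rho'},\frac12]$. Virtual costs are then uniform on the interval of length $1/\rho'$ centered at $\frac12$. For $p\in[P']$, put
$$\ell_p=\tfrac12-\tfrac1{4\rho'}+(2p-1)\delta.$$

For each *type* $k\in[d-1]$, phase $p$ contains $m=\lfloor T/(P'(d-1))\rfloor$ copies of the context $(\frac43\ell_p,\sqrt{d-1}\,e_k)$. Leftover rounds have context zero and join the last phase. Since $T/(P'd)\ge1/(16\delta^2)\ge1$, we have $m\ge1/(32\delta^2)$.

For $\sigma\in\{\pm1\}^{d-1}$, let $\theta_1=(\frac34,\delta\sigma/\sqrt{d-1})$, and let $\theta_i=0$ for $i>1$. Rewards are Bernoulli. The norm bounds hold, and provider 1 has mean $\ell_p+\sigma_k\delta\in[\frac14,\frac34]$ on type $k$ in phase $p$. All other options have nonpositive virtual surplus and reveal nothing about $\sigma$.

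**One type.** With probability $\rho'P'\delta=1/4$, some $p$ satisfies $|\psi_1-\ell_p|\le\delta/2$. Condition on such costs and on the query order. Fix $k$ and the other signs, and use subscripts $\pm$ for $\sigma_k=\pm1$.

Let $R_k$ be the regret on type $k$. Let $N$ count the type-$k$ queries given to provider 1 in phases $1,\dots,p$. Under $\sigma_k=-1$, each of them costs at least $\delta/2$. Under $\sigma_k=+1$, each type-$k$ query of phase $p$ that is not given to provider 1 costs at least $\delta/2$.

If $\mathbb E_-N\ge1/(44\delta^2)$, then $\mathbb E_-R_k\ge1/(88\delta)$.

Otherwise, each of the $N$ observations contributes at most $(2\delta)^2/(3/16)\le22\delta^2$ to the Kullback–Leibler divergence. By the chain rule, the two laws of the history through phase $p$ have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Let $Z$ be the event that provider 1 receives at least $m/2$ type-$k$ queries in phase $p$. Then
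$$\mathbb E_-R_k+\mathbb E_+R_k\ge\frac{\delta m}4\Big(\Pr\nolimits_-(Z)+\Pr\nolimits_+(Z^c)\Big)\ge\frac{\delta m}8\ge\frac1{256\delta}.$$
In both cases, the average over $\sigma_k$ is at least $1/(512\delta)$.

**All types.** Sum over $k$, and average over $\sigma$ and the costs. Some $\sigma$ has expected regret at least
$$\frac{d-1}{2048\,\delta}\ge\frac{\rho'dP'}{1024}\ge\frac1{2048}\min\{\rho'dP,\ (\rho'd^2T)^{1/3}\}.$$
If $\rho'=\rho$, this minimum is at least $\mathcal B$. If $\rho'=\sqrt{T/d}$, it equals $\sqrt{dT}\ge\mathcal B$. ∎

Combining the preceding results answers our question.

**Corollary 1.** *CellAuction is EPIC and EPIR, and runs in polynomial time. For every $\theta$, all $\rho$-smooth priors and every $P$-phase stream, its loss is $\tilde O(M^{11}\mathcal B)$. For fixed $M$ and $T\ge d\ge2$, the minimax loss is*
$$\tilde\Theta\Big(\min\big\{\rho dP,\ (\rho d^2T)^{1/3},\ \sqrt{dT}\big\}\Big),$$
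*both among BIC and IR mechanisms and among EPIC and EPIR mechanisms.*

*Proof.* Theorems 2 and 3 and Proposition 1 give the first sentence. With probability at least $1-1/T$, independently of the costs, contexts, rewards and labels, no provider is marked. CellElim then runs on $\psi$. Otherwise the gaps sum to at most $2T$. So (1) gives $\mathrm{Loss}_T\le\mathbb E\,\mathrm{Reg}_T(\psi)+2$. Apply Theorems 4 and 5. ∎

## 6 Conclusion

Under smooth priors, learning the optimal reverse auction costs the user much less than $\sqrt T$. The loss is polylogarithmic for stationary traffic, grows linearly with the number of phases, and levels off at order $T^{1/3}$. The lower bound holds even for a user who observes the costs and is charged only the virtual costs. For fixed $M$, exact truthfulness therefore adds at most logarithmic factors to the minimax cost of learning.

**Future Work.** Our constants and our power of $M$ are large, and the optimal dependence on $M$ remains open. CellAuction also inherits the rare large payments of resampling: a marked provider may receive a bonus of up to $MT$ per query. We do not know the optimal loss when every price must stay below $\overline c_i$.
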